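\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\tr{\operatorname{tr}}
\newcommand\cov{\operatorname{Cov}}
\newcommand\var{\operatorname{Var}}
\newcommand\hth{\widehat\theta}
\newcommand\hT{\widehat T}
\newcommand\hl{\widehat\lambda}
\newcommand\tl{\widetilde\lambda}
\newcommand\hS{\widehat\Sigma}
\newcommand\DM{\Delta^{\mathrm{MTS}}}
\newcommand\Reg{\mathcal R}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Multi-Target Shrinkage under Finite Variance:\\ Optimal Regret for Many Data-Dependent Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartz, H\"ohne and M\"uller introduced Multi-Target Shrinkage (MTS), which combines an unbiased estimator with $K$ targets. They proved consistency for fixed $K$ under assumptions on moments, growth rates and the position of the targets. We prove a finite-sample oracle inequality which needs only finite variance. It covers every U-statistic, any number of targets, and nonlinear targets fitted on half-samples of the same data. For stable targets, MTS is consistent as soon as the $K$ leading eigendirections carry a vanishing share of the variance of the unbiased estimator. For sample averages and $K\ge2$, this condition is necessary in the worst case for every method.

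For affine targets whose linear parts span $J$ dimensions we determine the rates. In units of the noise level, the worst-case regret of MTS is $\Theta(K\sqrt J)$. A correction of its quadratic program lowers this to $K+\mathcal O(J^{3/2})$. No choice of intensities improves either term uniformly in the sample size, although the second term is absent for Gaussian data. For the mean with additional data sets, we obtain the minimax regret for every covariance matrix up to a multiple of the largest eigenvalue. For covariance matrices, fourth moments replace eighth moments, and $o(p^2)$ targets are allowed under bounded kurtosis and spectrum.
\end{abstract}

\noindent\textbf{Keywords:} Shrinkage, Oracle Inequality, Aggregation, Covariance Estimation, Transfer Learning

\section{Introduction and Motivation}

An unbiased estimator of many parameters can be improved by pulling it towards a target \citep{Ste56,JS61}. \citet{LW04} turned this idea into a closed-form rule for covariance matrices. \citet{BHM}, abbreviated BHM below, pull towards several targets at once. Their Multi-Target Shrinkage (MTS) estimator is
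\[
\hth^{\mathrm{MTS}}(\lambda)=\Big(1-\sum_{k=1}^K\lambda_k\Big)\hth+\sum_{k=1}^K\lambda_k\hT^k ,
\]
with intensities $\lambda$ obtained from an estimated quadratic program.

The main result of BHM, their Theorem 2, says that the estimated intensities are asymptotically optimal when $K$ is fixed. It assumes polynomial growth rates for all errors (G1, G2), consistency of the coefficients of the program (G3), and that the errors of different targets do not cancel (G4). BHM verify these assumptions using fourth moments for the mean and eighth moments for the covariance. Typical applications ask for more:
\begin{itemize}
\item many targets: in transfer learning each further subject supplies a target, so $K$ can be comparable to the dimensionality.
\item cancelling targets: two poor targets on opposite sides of the truth have a good average. MTS is especially useful here, but (G4) excludes the case.
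\item uncontrolled sources: little is known about the tails and spectra of additional data sets.
\item dependent targets: structured targets are computed from the same observations as $\hth$, so the intensities may overfit.
\end{itemize}

We treat all four situations. We bound the \emph{regret}, the squared error of the estimator actually used minus that of the best convex combination in hindsight. The bounds are governed by the sum of the $K$ largest eigenvalues of $\cov(\hth)$. Table~\ref{tab} shows the resulting rates for affine targets.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
intensities & distribution & sample size & worst-case regret\\
\hline
MTS & Gaussian & every $n\ge2$ & $\Theta(K)$\\
MTS & finite variance & every $n\ge2$ & $\Theta(K\sqrt J)$\\
corrected MTS & finite variance & every $n\ge2$ & between $K-1$ and $K+27J^{3/2}$\\
best possible & finite variance & $n=2$ & $\Theta(K+J^{3/2})$\\
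\hline
\end{tabular}
\caption{a sample average with $\cov(\hth)\preceq I$ and $K\ge2$ affine targets of rank at most $J$.}
\label{tab}
\end{table}

Multi-target covariance estimators have also been developed by \citet{LA14}, \citet{Tong18} and \citet{RTO20}, and \citet{Ori24} proves convergence to the oracle in the large dimensional limit. For the mean, the closest work is \citet{BFM24}. They prove oracle inequalities for a penalized convex combination of sample means with Gaussian or bounded data, and they treat fourth moments by a testing procedure. For isotropic data in dimension $p$ their relative remainders are of order $p^{-1/2}$ or larger. Ours is $K/p$, needs no tuning, and is optimal in the worst case. Their dependence on $K$ is logarithmic, so their bounds remain preferable for very many nearby light-tailed sources. \citet{Jing26} assume Gaussian data with known covariances. They obtain a remainder of operator-norm size for one source, and asymptotic optimality for several sources under a separation condition. \citet{CM26} study the cost of adapting to unknown source biases.

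MTS is also a form of convex aggregation \citep{Tsy03}. For the aggregation of affine estimators see \citet{DS12}, \citet{Dai14}, \citet{Bel18} and \citet{Peng26}. Bellec shows that in Gaussian noise, matching the best of several affine estimators costs no more than matching the best of several fixed vectors. The last row of Table~\ref{tab} shows that for convex aggregation under finite variance, dependence on the data does have a price.

Our proofs combine the strong convexity argument used in that literature with an average over complementary half-samples, which takes the place of the Gaussian identity of \citet{Ste81}. Half-samples are classical in variance estimation \citep{McC69} and in subagging \citep{BY02}. Averaging over random partitions is the standard way to decouple a quadratic form \citep[Section~6.1]{Ver18}.

Section~\ref{sec:not} fixes the setting. Section~\ref{sec:mts} contains the general upper and lower bounds. Sections~\ref{sec:mean} and~\ref{sec:cov} specialize them to the mean and the covariance matrix. All proofs are in the appendix.

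\section{Notation, distributional assumptions and asymptotic framework}
\label{sec:not}

\paragraph{General notation}
Parameters lie in $\R^q$ with the Euclidean norm, which is the Frobenius norm for matrix-valued parameters. We write $\|\cdot\|_{\mathrm{op}}$ for the operator norm, $\preceq$ for the semidefinite order, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. The matrix $\Sigma:=\cov(\hth)$ has eigenvalues $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros, and
\[
\Delta:=\E\|\hth-\theta\|^2=\tr\Sigma>0,\qquad \Gamma_d:=\sigma_1+\dots+\sigma_d .
\]

\paragraph{Notation for MTS}
Intensities range over $\Lambda:=\{\lambda\in\R^K_{\ge0}:\sum_k\lambda_k\le1\}$. The squared error, the expected squared error (ESE) and the regret are
\[
L(\lambda):=\|\hth^{\mathrm{MTS}}(\lambda)-\theta\|^2,\qquad
\DM(\lambda):=\E L(\lambda),\qquad
\Reg(\lambda):=L(\lambda)-\min_{\Lambda}L .
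\]
The expectation defining $\DM$ is taken for fixed $\lambda$, and $\lambda^\star$ minimizes $\DM$ over $\Lambda$. For data-dependent intensities $\hl$ we have
\[
\E L(\hl)\le \DM(\lambda^\star)+\E\Reg(\hl).
\]

\paragraph{Distributional assumptions}
We observe i.i.d.\ $x_1,\dots,x_n$ and arbitrary additional data $\mathcal D$ independent of them. Let $\E_H$ denote the average over all subsets $H\subset\{1,\dots,n\}$ of size $\lceil n/2\rceil$, and let $H^c$ be the complement. We assume:
\begin{itemize}
\item[(D1)] $\hth$ is a U-statistic of order $m\le n/2$ whose kernel is square integrable and has mean $\theta$. We write $\hth_S$ for the same statistic on the subsample $S$, and put $\kappa:=\binom{2m+1}{m}$.
\item[(D2)] $\hT^k=\E_H\hT^k_{H^c}$, where $\hT^k_S=t^k\big((x_i)_{i\in S},\mathcal D\big)$ is square integrable.
\end{itemize}

Assumption (D1) covers sample averages ($m=1$) and the sample covariance with unknown mean ($m=2$).

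Assumption (D2) holds for targets computed from $\mathcal D$ and for affine functions of $\hth$. Any other estimator, such as a factor model or a thresholding rule, enters through its average over half-samples.

The sharpest results concern the following special case:
\begin{itemize}
\item[(D3)] $\hth=n^{-1}\sum_iz_i$ with $z_i=z(x_i)$, and $\hT^k=(I-B_k)\hth+w_k$. The vectors $w_k$ are functions of $\mathcal D$. The matrices $B_k$ are fixed and satisfy $\|B_k-B_l\|_{\mathrm{op}}\le2$ for $0\le k,l\le K$, where $B_0:=0$.
\end{itemize}
The norm condition holds if all $I-B_k$, or all $B_k$, are contractions. We call $J:=\dim\operatorname{span}(B_1,\dots,B_K)$ the \emph{rank} of the targets and assume $J\ge1$. Targets computed from $\mathcal D$ have $B_k=I$, so together they contribute at most one to the rank.

\paragraph{Asymptotic settings}
All inequalities hold for finite samples. Limits refer to an arbitrary sequence of models with fixed $m$, along which $n$, $q$ and $K$ may vary. This includes both settings of BHM: the large dimensional limit (LDL), where $n$ is proportional to the dimensionality $p$, and the limit $p\to\infty$ with $n$ fixed (FOLDL). We call MTS \emph{consistent} if $\E\Reg(\hl)=o(\Delta)$. BHM instead insert $\hl$ into the function $\DM$. Section~\ref{sec:int} treats that criterion.

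\section{Multi-Target Shrinkage}
\label{sec:mts}

Put $g^k:=\hth-\hT^k$ and $g^k_S:=\hth_S-\hT^k_S$. Expanding the square gives the quadratic program of BHM:
\[
\DM(\lambda)=\Delta+\lambda^\top A\lambda-2b^\top\lambda,\qquad
A_{kl}=\E\ip{g^k}{g^l},\qquad b_k=\E\ip{\hth-\theta}{g^k}.
\]

\subsection{Estimation of Multi-Target Shrinkage}

Like BHM, we take $\widehat A_{kl}:=\ip{g^k}{g^l}$ and any measurable
\begin{equation}\label{eq:qp}
\hl\in\operatorname*{arg\,min}_{\lambda\in\Lambda}\ \lambda^\top\widehat A\lambda-2\widehat b^\top\lambda .
\end{equation}
Their general framework leaves the choice of $\widehat b$ open. We use
\begin{equation}\label{eq:b}
\widehat b_k:=-\E_H\ip{\hth_H-\hth}{g^k_{H^c}} .
\end{equation}
Under (D3) no resampling is needed, because \eqref{eq:b} reduces to
\begin{equation}\label{eq:baff}
\widehat b_k=\tr(B_k\hS),\qquad \hS:=\frac1{n(n-1)}\sum_{i=1}^n(z_i-\hth)(z_i-\hth)^\top .
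\end{equation}
For targets from additional data sets this is exactly the estimator of BHM.

Under (D3) we also define \emph{corrected MTS}. Its intensities $\tl$ solve \eqref{eq:qp} with $\widehat b$ replaced by
\[
\widetilde b_k:=\tr\big((I-\Pi_W)B_k\hS\big),\qquad
W:=\Big\{\sum_k\delta_kw_k:\ \delta\in\R^K,\ \sum_k\delta_kB_k=0\Big\}.
\]
The space $W$ consists of the combinations of the $g^k$ in which $\hth$ cancels. Along $W$ the program can refit the noise that it has shrunk away, so the correction gives no credit for variance removed there.

Finally, we measure the instability of the targets by
\[
V:=\E\max_k\ \E_H\|g^k_{H^c}-g^k\|^2 .
\]

\begin{theorem}[regret of MTS]\label{th:main}
Assume (D1) and (D2). Then $\widehat b$ is unbiased and
\begin{equation}\tag{i}
\E\Reg(\hl)\le\kappa\Gamma_K+4\sqrt{\kappa\Gamma_KV}.
\end{equation}
In particular, MTS is consistent along every sequence of models with
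\begin{align}
\Gamma_K&=o(\Delta),\tag{R1}\\
V&=\mathcal O(\Delta).\tag{R2}
\end{align}
If (D3) holds as well, then
\begin{align}
\E\Reg(\hl)&\le27\sqrt{\Gamma_K\Gamma_{JK}}\le27\sqrt J\,\Gamma_K,\tag{ii}\\
\E\Reg(\tl)&\le\Gamma_{K-J}+27\sqrt{\Gamma_J\Gamma_{J^2}} .\tag{iii}
\end{align}
If in addition the $z_i$ are Gaussian, then for every rank
\begin{equation}\tag{iv}
\E\Reg(\hl)\le112K\sigma_1 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Assumption (R1) says that no $K$ directions hold a fixed share of the variance of $\hth$. It involves the targets only through their number.

Assumption (R2) does not involve the biases of the targets. Suppose that, given $\mathcal D$, each $\hT^k_S$ is a $1$-Lipschitz function of $\hth_S$. This covers additional data sets, projections onto convex sets, and soft thresholding of entries or singular values. Then $\E_H\|g^k_{H^c}-g^k\|^2\le4\E_H\|\hth_{H^c}-\hth\|^2$ for all $k$, so \eqref{eq:hoeff} below gives $V\le4\kappa\Delta$ for every $K$. Each further target adds at most $2\kappa\Delta+2\tr\cov(\hT^k_{H^c})$ to $V$. Hence (R2) also allows a bounded number of arbitrary targets whose half-sample variance is $\mathcal O(\Delta)$.

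Part (i) is the counterpart of the main theorem of BHM. It gives a rate, lets $K$ grow, and uses none of (G1)--(G4). In particular, $\widehat A$ and $\widehat b$ need not be consistent.

Part (ii) gives a faster rate. For bounded $J$ it also implies $\E L(\hl)\le(1+o(1))\DM(\lambda^\star)$ whenever $\Gamma_K=o(\DM(\lambda^\star))$. BHM note that optimality in this relative sense fails in general.

Part (iii) separates the cost of having many targets from the cost of their dependence on the data. Part (iv) shows that the latter is a non-Gaussian effect.

\paragraph{Remark}
The proof of (i) works for any fixed distribution of $H$ with $\E_H\hth_{H^c}=\hth$. For a sample average and even $n$, one split and its mirror image suffice. Each target is then fitted only twice.

\subsection{Optimality of the bounds}

Let $\mathcal M(n,K,J)$ be the class of models satisfying (D1)--(D3), in any dimension, with $\Sigma\preceq I$ and $K$ targets of rank at most $J$. A \emph{rule} is any measurable choice $\bar\lambda\in\Lambda$ based on the data and on the $B_k$ and $w_k$.

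\begin{theorem}[lower bounds]\label{th:low}
Let $n\ge2$, $K\ge2$ and $1\le J\le K$. There is a universal $c>0$ for which the following holds.
\begin{itemize}
\item[(i)] For every $\Sigma$ and $\epsilon>0$ there are $K$ constant targets with this property. If $z_i\sim N(\theta,n\Sigma)$, every estimator has ESE at least $\Gamma_{K-1}-\epsilon$ at some $\theta$ for which $\DM(\lambda^\star)=0$.
\item[(ii)] MTS satisfies
\[
cK\sqrt J\le\sup_{\mathcal M(n,K,J)}\E\Reg(\hl)\le27K\sqrt J .
\]
\item[(iii)] The best rule satisfies
\[
c\,(K+J^{3/2})\le\inf_{\bar\lambda}\sup_{\mathcal M(2,K,J)}\E\Reg(\bar\lambda)\le K+27J^{3/2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

Part (i) is the familiar reduction of aggregation to a linear model \citep[compare][]{Tsy03}. Since $\Gamma_{K-1}\ge\Gamma_K/2$, it shows that (R1) is necessary for consistency uniformly over targets, even with Gaussian data and known covariance.

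Part (ii) shows that the factor $\sqrt J$ is real. Its example has $V=\mathcal O(JK)$, so the square-root term in Theorem~\ref{th:main}(i) is attained as well.

Part (iii) shows that corrected MTS has the best rate that any rule can guarantee for all sample sizes. For $J$ of order $K^{2/3}$ it improves on uncorrected MTS by a factor of order $K^{1/3}$.

\subsection{Consistency of the shrinkage intensities}
\label{sec:int}

Put $\hT^0:=\hth$, and let $\varepsilon$ be the smallest number such that
\[
|G(u)-\E G(u)|\le\varepsilon\,\E G(u)\quad\text{for all }u\in\R^{K+1},\qquad
G(u):=\Big\|\sum_{k=0}^Ku_k(\hT^k-\theta)\Big\|^2 .
\]
With $\xi_k:=\hT^k-\E\hT^k$ and $v_k:=\E\|\xi_k\|^2$, define
\[
\rho:=\max_k\frac{\|\cov(\xi_k)\|_{\mathrm{op}}}{v_k},\qquad
\omega:=\max_k\Big|\frac{\|\xi_k\|^2}{v_k}-1\Big| ,
\]
where the maxima run over $0\le k\le K$ with $v_k>0$.

\begin{theorem}[consistency of the intensities]\label{th:int}
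On the event $\varepsilon\le1/4$, every $\lambda\in\Lambda$ satisfies
\[
(\lambda-\lambda^\star)^\top A(\lambda-\lambda^\star)\le\DM(\lambda)-\DM(\lambda^\star)\le2\Reg(\lambda)+8\varepsilon^2\DM(\lambda^\star).
\]
If $\hT^0,\dots,\hT^K$ are independent, then $A\succeq\operatorname{diag}(v_1,\dots,v_K)$ and $\varepsilon\le\omega+\mathcal O_P(K\sqrt\rho)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:int}.\end{proof}

Regret bounds therefore carry over to the criterion of BHM whenever $\varepsilon\to0$ in probability. If moreover the targets are independent with $\Delta=\mathcal O(\min_kv_k)$, consistency of MTS gives $\|\hl-\lambda^\star\|\to0$ in probability. No restriction on linear combinations of the biases is needed.

\section{Multi-Target Shrinkage of the mean}
\label{sec:mean}

Let $\hth$ be the mean of $n\ge2$ observations in $\R^p$ whose covariance $C$ has eigenvalues $\gamma_1\ge\gamma_2\ge\dots$. The targets are the sample means $\widehat\mu^1,\dots,\widehat\mu^K$ of additional data sets. Here $\Sigma=C/n$, $J=1$, and $W$ is spanned by the differences $\widehat\mu^k-\widehat\mu^1$. For limit statements we use the spectral assumptions (A1) and (A2) of BHM, for the primary data only:
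\begin{equation}\tag{S}
\tr C=\Theta(p),\qquad \tr C^2=\Theta(p^{1+\tau}).
\end{equation}

\begin{theorem}[MTS of the mean]\label{th:mean}
Assume that all data sets have finite variance.
\begin{itemize}
\item[(i)] We have
\[
\E\Reg(\hl)\le\frac{27}n\sum_{i\le K}\gamma_i,\qquad
\E\Reg(\tl)\le\frac1n\sum_{i<K}\gamma_i+\frac{27\gamma_1}n .
\]
For any given $C$, no estimator has worst-case regret below $n^{-1}\sum_{i<K}\gamma_i$.
\item[(ii)] Under (S), MTS is consistent if $K=o(p^{1-\tau})$, whatever the sample sizes.
\item[(iii)] Let the data sets $k=0,\dots,K$ be independent i.i.d.\ samples of sizes $n_k$, with means $\mu^k$ and covariances $C^k\ne0$, where $k=0$ is the primary one. If
\[
K^2\max_k\frac{\|C^k\|_{\mathrm{op}}}{\tr C^k}\to0
\qquad\text{and}\qquad
\sum_{k=0}^K\frac{\var\big(\|x_1^k-\mu^k\|^2\big)}{n_k(\tr C^k)^2}\to0,
\]
then $\DM(\hl)-\DM(\lambda^\star)=\mathcal O_P(\Gamma_K)+o_P(\DM(\lambda^\star))=o_P(\Delta)$.
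\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:mean}.\end{proof}

By part (i), the original estimator of BHM is minimax up to a universal factor for every $C$, $n\ge2$ and $K\ge2$. Corrected MTS is minimax up to a factor $1+o(1)$ whenever $\gamma_1=o(\sum_{i<K}\gamma_i)$. If the eigenvalues are bounded above and below, uniform consistency holds exactly when $K=o(p)$.

Part (ii) treats the LDL and the FOLDL together. It drops the assumptions (A3), (M1), (M3) and (M4) of BHM, as well as all spectral conditions on the additional data. BHM admit $\tau=1$ only when every optimal intensity tends to zero.

\section{Multi-Target Shrinkage of the covariance matrix}
\label{sec:cov}

Now let $\theta=C$. If the mean is known to be zero, as BHM assume, we take $\hth=n^{-1}\sum_ix_ix_i^\top$ with $n\ge2$. Otherwise we take the unbiased sample covariance with $n\ge4$. Since the latter is translation invariant, we may suppose $\E x_1=0$ in both cases. Define
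\[
\psi:=\frac{\E\ip{x_1}{x_2}^4}{(\tr C)^4}.
\]

\begin{theorem}[MTS of the covariance]\label{th:cov}
Assume $\E\|x_1\|^4<\infty$. Then $\Gamma_K/\Delta\le4\sqrt{K\psi}$. Hence MTS is consistent under (D2) and (R2) whenever $K\psi\to0$. Under (S), this condition holds in each of the following cases.
\begin{itemize}
\item[(i)] $K$ is bounded, $\tau<1$, and the coordinates $y_i$ of $x_1$ in the eigenbasis of $C$ satisfy, for a constant $\beta$,
\[
\E y_i^4\le\beta\gamma_i^2,\qquad \sum_{i,j,k,l\ \mathrm{distinct}}\cov(y_iy_j,y_ky_l)^2=o(p^4).
\]
\item[(ii)] $K=o(p^{2-2\tau})$, and $\E\ip u{x_1}^4\le\beta(u^\top Cu)^2$ for all $u$ and a constant $\beta$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cov}.\end{proof}

The two moment conditions in (i) follow from (A3) and (C2) of BHM. Their eighth moments (A4) and their assumptions (C1), (C4) and (C5) are not needed. When some target remains useful in the LDL, their (C3) requires $\tau<1/2$, whereas $\tau<1$ suffices here.

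Case (ii) allows $o(p^2)$ targets when the spectrum is bounded.

Assumption (R2) is automatic for additional data sets and for scaled identity, diagonal, banded and Toeplitz targets obtained by orthogonal projection. With known mean these also satisfy (D3). For structured targets BHM simplify $\widehat b_k$ to $\tr\hS$. For the scaled identity and the diagonal, \eqref{eq:basic} below shows that this adds at most $2\sum_i\var(\hth_{ii})$ to bounds (i) and (ii) of Theorem~\ref{th:main}.

\section{Discussion}

Uniform consistency of MTS depends on one quantity, the share of variance in the $K$ leading eigendirections of the unbiased estimator. Higher moments and the position of the targets play no role in it. Tails do affect the rate once many targets depend on the data. The correction proposed here costs one projection and attains the best rate that holds for all sample sizes.

The paper is theoretical, and three questions remain open. The lower bound $J^{3/2}$ is proved for $n=2$ and for estimators in the convex hull, so larger samples or other estimators might allow a smaller term. Nonlinear targets are covered through their half-sample averages, not through their full-sample versions. Finally, our lower bounds concern mean vectors, and positive semidefinite targets might permit more than Theorem~\ref{th:cov} does.

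\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main} (regret of MTS)}
\label{app:main}

Write $\xi:=\hth-\theta$ and $\xi_H:=\hth_H-\theta$. For $\delta\in\R^K$ put $g^\delta:=\sum_k\delta_kg^k$, and define $g^\delta_S$, $B_\delta$ and $w_\delta$ in the same way.

\paragraph{Projections}
Let $X$ be centred with $\cov(X)\preceq a\Sigma$, and let $U$ be a random subspace of dimension at most $d$ which is independent of $X$. By Ky Fan's maximum principle,
\begin{equation}\label{eq:fan}
\E\|\Pi_UX\|^2\le a\,\E\tr(\Pi_U\Sigma)\le a\Gamma_d .
\end{equation}

\paragraph{Variance on a half-sample}
The Hoeffding decomposition \citep[Section~1.6]{Lee90} gives $\cov(\hth_S)=\sum_{c=1}^m\binom mc^2\binom{|S|}c^{-1}\Omega_c$, with matrices $\Omega_c\succeq0$ that do not depend on $S$. For $|S|\ge r:=\lfloor n/2\rfloor\ge m$ and $c\le m$,
\[
\binom nc\Big/\binom{|S|}c\le\prod_{j=0}^{m-1}\frac{2r+1-j}{r-j}\le\prod_{j=0}^{m-1}\frac{2m+1-j}{m-j}=\kappa .
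\]
Therefore
\begin{equation}\label{eq:hoeff}
\cov(\hth_H)\preceq\kappa\Sigma,\qquad\cov(\hth_{H^c})\preceq\kappa\Sigma .
\end{equation}

\paragraph{Basic inequality}
Let $\bar\lambda$ solve \eqref{eq:qp} with an arbitrary vector $\bar b$ in place of $\widehat b$. Let $\lambda$ minimize $L$ over $\Lambda$ and put $\delta:=\lambda-\bar\lambda$, so that $\|\delta\|_1\le2$. First-order optimality of $\bar\lambda$ gives $\ip{g^{\bar\lambda}}{g^\delta}\ge\bar b^\top\delta$. Since $L(\lambda)=\|\xi-g^{\lambda}\|^2$,
\begin{equation}\label{eq:basic}
\Reg(\bar\lambda)=2\ip{\xi-g^{\bar\lambda}}{g^\delta}-\|g^\delta\|^2
\le2\big(\ip\xi{g^\delta}-\bar b^\top\delta\big)-\|g^\delta\|^2 .
\end{equation}

\paragraph{Part (i)}
We have $\E_Hg^\delta_{H^c}=g^\delta$. Hence \eqref{eq:b} gives, for all $\delta$ simultaneously,
\begin{equation}\label{eq:id}
\ip\xi{g^\delta}-\widehat b^\top\delta=\E_H\ip{\xi_H}{g^\delta_{H^c}} .
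\end{equation}
For each $H$, the centred vector $\xi_H$ is independent of $(g^k_{H^c})_k$. For fixed $\delta$ the right side thus has mean zero, which proves $\E\widehat b=b$.

Let $U_H:=\operatorname{span}(g^1_{H^c},\dots,g^K_{H^c})$ and $Z^2:=\E_H\|\Pi_{U_H}\xi_H\|^2$. By \eqref{eq:fan} and \eqref{eq:hoeff}, $\E Z^2\le\kappa\Gamma_K$. Put $\widehat V:=\max_k\E_H\|g^k_{H^c}-g^k\|^2$. For $\|\delta\|_1\le2$, the Cauchy--Schwarz and Minkowski inequalities bound \eqref{eq:id} by
\[
Z\big(\E_H\|g^\delta_{H^c}\|^2\big)^{1/2}\le Z\big(\|g^\delta\|+2\widehat V^{1/2}\big).
\]
Inserting this in \eqref{eq:basic} and maximizing over $\|g^\delta\|$ yields $\Reg(\hl)\le Z^2+4Z\widehat V^{1/2}$. Taking expectations and applying Cauchy--Schwarz proves (i).

\paragraph{Half-samples of an average}
From now on assume (D3). We condition on $\mathcal D$, so the $w_k$ are fixed. Let $s:=|H|$, $r:=|H^c|$ and $\zeta:=\hth_{H^c}-\hth$. The moments of sampling without replacement give
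\begin{equation}\label{eq:half}
\xi_H=\xi-\frac rs\,\zeta,\qquad\E_H\zeta=0,\qquad\E_H\zeta\zeta^\top=\frac sr\,\hS .
\end{equation}
Since $g^k_{H^c}=g^k+B_k\zeta$, this proves \eqref{eq:baff}. Moreover $\cov(\xi_H)=(n/s)\Sigma$, $n/s\le2$, $n/r\le3$ and $n^2/(rs)\le9/2$.

\begin{lemma}[affine maps]\label{lem}
Let $\mathcal F$ be a fixed linear space of dimension at most $d$, consisting of maps $f(x)=B_fx-w_f$ whose linear parts span at most $J$ dimensions. Let $\mathcal F_0\subset\{f\in\mathcal F:\|B_f\|_{\mathrm{op}}\le2\}$. Then
\[
\E\sup_{f\in\mathcal F_0}\Big\{2\ip\xi{f(\hth)}-2\tr(B_f\hS)-\|f(\hth)\|^2\Big\}\le27\sqrt{\Gamma_d\Gamma_{Jd}} .
\]
\end{lemma}

\begin{proof}
For a point $x$, let $\mathcal F(x):=\{f(x):f\in\mathcal F\}$, a subspace of dimension at most $d$. Put $U_H:=\mathcal F(\hth_{H^c})$ and define
\[
Z^2:=\frac nr\E_H\|\Pi_{U_H}\xi_H\|^2,\quad
Y^2:=\frac nr\E_H\sup_{f\in\mathcal F_0}\|\Pi_{U_H}B_f\xi_H\|^2,\quad
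Y_0:=\sup_{f\in\mathcal F_0}\|\Pi_{\mathcal F(\theta)}B_f\xi\| .
\]
If $\dim U\le d$, the space $U':=\operatorname{span}\{B_f^\top u:f\in\mathcal F,\ u\in U\}$ has dimension at most $Jd$, and $\|\Pi_UB_fx\|\le2\|\Pi_{U'}x\|$ for all $f\in\mathcal F_0$. So \eqref{eq:fan} gives
\begin{equation}\label{eq:mom}
\E Z^2\le\tfrac92\Gamma_d,\qquad\E Y^2\le18\Gamma_{Jd},\qquad\E Y_0^2\le4\Gamma_{Jd}.
\end{equation}

Take any $f\in\mathcal F_0$ and abbreviate
\[
B:=B_f,\quad h:=f(\hth),\quad h_0:=f(\theta),\quad Q:=\tr(B\hS B^\top),\quad N^2:=\max(\|h\|^2,Q).
\]
We have $f(\hth_{H^c})=h+B\zeta$, so $\E_H\|f(\hth_{H^c})\|^2=\|h\|^2+(s/r)Q\le(n/r)N^2$. By \eqref{eq:half} and Cauchy--Schwarz,
\begin{align}
\ip\xi h-\tr(B\hS)&=\E_H\ip{\xi_H}{f(\hth_{H^c})}\le ZN,\label{eq:one}\\
Q-\ip{B\xi}h&=-\E_H\ip{B\xi_H}{f(\hth_{H^c})}\le YN.\label{eq:two}
\end{align}
Since $h=h_0+B\xi$ and $h_0\in\mathcal F(\theta)$,
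\[
\ip{B\xi}h=\|h\|^2-\|h_0\|^2-\ip{h_0}{B\xi}\le\|h\|^2+Y_0^2/4 .
\]
With \eqref{eq:two} this gives $N^2\le\|h\|^2+Y_0^2/4+YN$, and hence $N\le\|h\|+Y+Y_0/2$. By \eqref{eq:one}, the expression in braces is at most
\begin{equation}\label{eq:path}
2ZN-\|h\|^2\le Z^2+2ZY+ZY_0 .
\end{equation}
The right side does not depend on $f$. By \eqref{eq:mom}, its mean is at most $(9/2+18+\sqrt{18})\sqrt{\Gamma_d\Gamma_{Jd}}$.
\end{proof}

\paragraph{Part (ii)}
For $\delta\in\Lambda-\Lambda$, the matrix $B_\delta$ is a convex combination of the $B_k-B_l$, $0\le k,l\le K$. So $\|B_\delta\|_{\mathrm{op}}\le2$. Apply Lemma~\ref{lem} with $d=K$ to the maps $f_\delta(x)=B_\delta x-w_\delta$, with $\mathcal F_0=\{f_\delta:\delta\in\Lambda-\Lambda\}$, and use \eqref{eq:basic}. Finally, $\Gamma_{JK}\le J\Gamma_K$.

\paragraph{Part (iii)}
The kernel of $\delta\mapsto B_\delta$ has dimension $K-J$, so $\dim W\le K-J$. The maps $\widetilde f_\delta:=(I-\Pi_W)f_\delta$ vanish for $\delta$ in this kernel, so they form a space of dimension at most $J$. For $\bar b=\widetilde b$, the right side of \eqref{eq:basic} equals
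\[
\Big\{2\ip\xi{\Pi_Wg^\delta}-\|\Pi_Wg^\delta\|^2\Big\}
+\Big\{2\ip\xi{\widetilde f_\delta(\hth)}-2\tr\big((I-\Pi_W)B_\delta\hS\big)-\|\widetilde f_\delta(\hth)\|^2\Big\}.
\]
The first term is at most $\|\Pi_W\xi\|^2$, whose mean is at most $\Gamma_{K-J}$. Lemma~\ref{lem} with $d=J$ bounds the second.

\paragraph{Part (iv)}
With $\mathcal F_0$ as in part (ii), $\sup_f\|\Pi_UB_fX\|\le2\max_k\|\Pi_UB_kX\|$. Let $(X,U)$ be $(\xi_H,U_H)$ or $(\xi,\mathcal F(\theta))$. Given $U$, the vector $\Pi_UB_kX$ is centred Gaussian in dimension at most $K$, with covariance $\preceq8\sigma_1I$. Thus $\E\exp(\|\Pi_UB_kX\|^2/(32\sigma_1))\le2^{K/2}$, and by Jensen's inequality
\[
\E\max_k\|\Pi_UB_kX\|^2\le32\sigma_1\log(K2^{K/2})\le32K\sigma_1 .
\]
Hence $\E Y^2\le384K\sigma_1$ and $\E Y_0^2\le128K\sigma_1$. Together with $\E Z^2\le\frac92K\sigma_1$, this bounds the mean of \eqref{eq:path} by $112K\sigma_1$. \qed

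\subsection{Proof of Theorem~\ref{th:low} (lower bounds)}
\label{app:low}

The upper bounds follow from Theorem~\ref{th:main} and $\Gamma_d\le d$. In the constructions we repeat targets, if necessary, to have exactly $K$. It suffices to bound $\sigma_1$ by a universal constant, because rescaling the $z_i$ and $w_k$ multiplies $\Sigma$ and the regret by the same factor.

\paragraph{Part (i)}
Let $d:=\min(K-1,\operatorname{rank}\Sigma)$ and work in the eigenbasis of $\Sigma$. Choose as targets the vertices of a $d$-dimensional simplex containing the cube $[-R,R]^d\times\{0\}$. On this cube $\DM(\lambda^\star)=0$. Give the first $d$ coordinates independent priors with density $R^{-1}\cos^2(\pi t/2R)$, whose Fisher information is $\pi^2/R^2$. By the van Trees inequality \citep{GL95}, the Bayes risk in each coordinate is at least the reciprocal of the sum of sample and prior information. The total is at least $\sum_{i\le d}(\sigma_i^{-1}+\pi^2R^{-2})^{-1}$, which tends to $\Gamma_{K-1}$ as $R\to\infty$.

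With $\Sigma=I$ this gives the lower bound $K-1$ in (ii) and (iii). That settles (ii) if $J=1$ or $K<4$, and it settles (iii) if $J<8$.

\paragraph{Part (ii)}
Let $K':=\lfloor K/4\rfloor$, $J':=\min(J-1,K')$ and $h:=K'\sqrt{J'}$. In $\R^{J'\times K'}\oplus\R^{K'}\oplus\R$ consider
\[
u=\eta\,\big(\sqrt{J'K'}\,e_je_l^\top,\ \sqrt{K'}\,e_l,\ 0\big),
\]
where the sign $\eta$ and the indices $j,l$ are independent and uniform. Each $z_i$ is an independent copy of $nu$ with probability $1/n$, and is zero otherwise. Then $\theta=0$, $\Sigma=\E uu^\top\preceq2I$ and $\Delta=J'K'+K'$.

Let $P_j$ copy row $j$ of the first block into the second block and set the other blocks to zero. The targets are
\[
\pm P_j\hth\quad(j\le J'),\qquad\big(0,\ \pm\sqrt{J'K'}\,e_l,\ \sqrt{2h}\big)\quad(l\le K').
\]
They satisfy (D3) with rank $J'+1$. The average of $P_1\hth$ and $-P_1\hth$ equals $\theta$, so $\Reg=L$.

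With probability at least $1/e$, exactly one $z_i$ is nonzero, say $z_i=nu$. Then $\hth=u$ and $\hS=uu^\top$, and the objective in \eqref{eq:qp} equals
\[
L(\lambda)-2\ip u{w_\lambda}-\|u\|^2 .
\]
Put weight $1/2$ on $-P_j\hth$ and weight $1/2$ on $(0,\eta\sqrt{J'K'}e_l,\sqrt{2h})$. The second block cancels, and $L(\lambda)-2\ip u{w_\lambda}=h/2-h=-h/2$. On the other hand, if $\hl$ gives total weight $t$ to the constant targets, then $L(\hl)-2\ip u{w_{\hl}}\ge-2th$. So $t\ge1/4$, and the last coordinate gives $L(\hl)\ge2ht^2\ge h/8$. Thus $\E\Reg(\hl)\ge h/(8e)$, which is of order $K\sqrt J$.

\paragraph{Part (iii): construction}
It remains to prove a lower bound of order $J^{3/2}$ for $J\ge8$. We build pairs of distributions which explain the same two observations but call for distant convex combinations.

Let $M:=\lfloor J/4\rfloor\ge2$, $t:=M^{3/4}$ and $a:=10M$, and fix an integer $d\ge t^2(a^2+64+M)$. A vector of our parameter space has three blocks: a \emph{key} in $\R^{d+1}$, an $M\times M$ \emph{table} with entries in $\R^{d+1}$, and an \emph{output} with $M$ slots in $\R^{d+1}$. Let $P_k$ copy row $k$ of the table into the output, and let $Q_l$ copy the key into output slot $l$. Both maps set everything else to zero and have norm one. The $4M$ targets
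\[
\hth\pm P_k\hth,\qquad\hth\pm Q_l\hth\qquad(k,l\le M)
\]
satisfy (D3) with rank $2M$.

A distribution is indexed by an orthonormal basis $F=(u_0,\dots,u_d)$, signs $s_1,\dots,s_M$, and shifts $\eta_1,\dots,\eta_M\in\R^{d+1}$. To draw $z$, choose $j\in\{1,\dots,d\}$ and $k,l\in\{1,\dots,M\}$ independently and uniformly, and put $v:=Mu_0+tu_j$. Then:
\begin{itemize}
\item the key is $av$;
\item the table has the single nonzero entry $8v$, at position $(k,l)$;
\item slot $r\ne l$ is $\eta_r+s_rtu_j$, and slot $l$ is $\eta_l+s_l(\sqrt Mu_0-tu_j)$.
\end{itemize}
Up to a constant vector, $z$ is a sum of three terms. The term $8Mu_0$ at table position $(k,l)$ has second moment matrix $\preceq64I$. The term $s_l\sqrt Mu_0$ in slot $l$ has second moment matrix $\preceq I$. The third term collects the multiples of $u_j$. It has squared norm $t^2(a^2+64+M)\le d$ and lies in orthogonal subspaces for different $j$, so its second moment matrix is also $\preceq I$. Therefore $\cov(z)\preceq100I$.

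Denote the indices of the two observations by $(j_i,k_i,l_i)$, $i=1,2$. With probability at least $1/8$ we have $j_1\ne j_2$, $k_1\ne k_2$ and $l_1\ne l_2$. From now on we condition on such indices.

\paragraph{Part (iii): the best convex combination}
Put $\bar v:=(v_1+v_2)/2$ and $D:=v_1-v_2=t(u_{j_1}-u_{j_2})$. The vector $D$ is orthogonal to $\bar v$, to $u_0$ and to $\sum_{j\ge1}u_j$. Now $Q_r\hth$ equals $a\bar v$ in slot $r$, $P_{k_i}\hth$ equals $4v_i$ in slot $l_i$, and the other $P_k\hth$ vanish. Their span $U$ therefore has an orthogonal basis consisting of $\bar v$ in each slot and $D$ in slots $l_1$ and $l_2$.

Slot $r$ of $\theta=\E z$ is $\eta_r$ plus a combination of $u_0$ and $\sum_{j\ge1}u_j$. So the components of $\xi=\hth-\theta$ along $D$ are
\begin{equation}\label{eq:D}
-s_{l_1}D/2\ \text{ in slot }l_1,\qquad s_{l_2}D/2\ \text{ in slot }l_2 .
\end{equation}
Each slot of $\xi$ has norm at most $2(\sqrt M+t)\le4M\le4\|\bar v\|$, so its coefficient on $\bar v$ is at most $4$ in absolute value. Since $D/2=v_1-\bar v=\bar v-v_2$, the vector $\Pi_U\xi$ is a combination of the $P_k\hth$ and $Q_l\hth$ whose coefficients have $\ell_1$-norm at most $1/2+(4M+2)/a\le1$.

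Thus $\hth-\Pi_U\xi$, the projection of $\theta$ onto $\hth+U$, is an admissible convex combination. Every $\lambda\in\Lambda$ consequently has
\begin{equation}\label{eq:reg}
\Reg(\lambda)=\big\|\hth^{\mathrm{MTS}}(\lambda)-(\hth-\Pi_U\xi)\big\|^2 .
\end{equation}

\paragraph{Part (iii): a symmetry}
Let $\nu:=\sqrt Mu_0-t(u_{j_1}+u_{j_2})$. Then $\ip\nu{v_i}=M^{3/2}-t^2=0$ for $i=1,2$. The output block of $z_1-z_2$ is $s_{l_1}\nu$ in slot $l_1$, $-s_{l_2}\nu$ in slot $l_2$, and $s_rD$ in every other slot $r$.

Reflect the basis $F$ in the hyperplane $\nu^\perp$, and flip the signs $s_{l_1}$ and $s_{l_2}$. The reflection fixes $v_1$ and $v_2$ and reverses $\nu$. So the keys, the tables and the difference $z_1-z_2$ are unchanged. Then translate $\eta$ so that the output block of $z_1$ is unchanged too. This defines an involution of $(F,s,\eta)$ which leaves both observations unchanged, and hence also $U$ and the output of any rule.

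The involution reverses both components in \eqref{eq:D}. The two optimal points therefore have squared distance at least $2\|D\|^2=4t^2$. By \eqref{eq:reg}, the two regrets of any rule sum to at least $2t^2$.

Finally, take $F$ Haar distributed, $s$ uniform, and $\eta$ uniform on a ball of radius $R$. The vector $\nu$ has fixed coordinates in the basis $F$, so the reflection multiplies $F$ on the right by a fixed orthogonal matrix. The involution thus preserves the product of Haar, counting and Lebesgue measure. It moves $\eta$ by a bounded amount, so the prior probability that $\eta$ leaves the ball tends to zero as $R\to\infty$. The average regret is therefore at least $(1-o(1))t^2/8$. Since $t^2=M^{3/2}\ge(J/8)^{3/2}$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{th:int} (consistency of the intensities)}
\label{app:int}

Let $G(\cdot,\cdot)$ and $\bar G(\cdot,\cdot)$ be the symmetric bilinear forms of $G$ and $\E G$, and write $|u|^2:=\bar G(u,u)$. By the definition of $\varepsilon$, $|G(u,u')-\bar G(u,u')|\le\varepsilon|u||u'|$.

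Let $u^\star$ and $u^\star+e$ be the weight vectors in $\R^{K+1}$ corresponding to $\lambda^\star$ and $\lambda$. Then $|e|^2=(\lambda-\lambda^\star)^\top A(\lambda-\lambda^\star)$, and
\[
\mathcal E:=\DM(\lambda)-\DM(\lambda^\star)=2\bar G(u^\star,e)+|e|^2\ge|e|^2
\]
by first-order optimality of $\lambda^\star$. Also $2G(u^\star,e)+G(e,e)=L(\lambda)-L(\lambda^\star)\le\Reg(\lambda)$. For $\varepsilon\le1/4$ it follows that
\[
\mathcal E\le\Reg(\lambda)+2\varepsilon|u^\star||e|+\varepsilon|e|^2\le\Reg(\lambda)+4\varepsilon^2\DM(\lambda^\star)+\mathcal E/2 ,
\]
which proves the first claim.

Now assume independence and put $\beta_k:=\E\hT^k-\theta$. Then $A_{kl}=\Delta+\ip{\beta_k}{\beta_l}+v_k1_{k=l}$, which gives the bound on $A$. With $\beta_u:=\sum_ku_k\beta_k$, we have $|u|^2=\|\beta_u\|^2+\sum_ku_k^2v_k$ and
\[
G(u)-|u|^2=\sum_ku_k^2(\|\xi_k\|^2-v_k)+\sum_{k\ne l}u_ku_l\ip{\xi_k}{\xi_l}+2\sum_ku_k\ip{\beta_u}{\xi_k}.
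\]
Let $U:=\operatorname{span}(\beta_1,\dots,\beta_K)$ and omit indices with $v_k=0$. Cauchy--Schwarz gives $\varepsilon\le\omega+F_1+F_2$, where
\[
F_1^2:=\sum_{k\ne l}\frac{\ip{\xi_k}{\xi_l}^2}{v_kv_l},\qquad F_2^2:=\sum_k\frac{\|\Pi_U\xi_k\|^2}{v_k}.
\]
Both sums have mean at most $K(K+1)\rho$. \qed

\subsection{Proof of Theorem~\ref{th:mean} (MTS of the mean)}
\label{app:mean}

Part (i) follows from Theorem~\ref{th:main}(ii) and (iii) with $J=1$, together with Theorem~\ref{th:low}(i). Part (ii) follows from $\Gamma_K/\Delta\le(K\tr C^2)^{1/2}/\tr C$.

For (iii), expand $\|\xi_k\|^2$ as a double sum over observations. Its diagonal and off-diagonal parts are uncorrelated, so
\[
\var\Big(\frac{\|\xi_k\|^2}{v_k}\Big)=\frac{\var(\|x^k_1-\mu^k\|^2)+2(n_k-1)\tr\big((C^k)^2\big)}{n_k(\tr C^k)^2}
\le\frac{\var(\|x^k_1-\mu^k\|^2)}{n_k(\tr C^k)^2}+2\rho .
\]
Summing over $k$ gives $\E\omega^2\to0$. Theorem~\ref{th:int} now yields $\varepsilon=o_P(1)$. The claim follows from that theorem, part (i), $\Gamma_K\le K\rho\Delta$ and $\DM(\lambda^\star)\le\Delta$. \qed

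\subsection{Proof of Theorem~\ref{th:cov} (MTS of the covariance)}
\label{app:cov}

\paragraph{Bound on $\Gamma_K/\Delta$}
Regard $z_i:=x_ix_i^\top$ as a vector. Since $0\preceq\cov(z_1)\preceq\E z_1z_1^\top$,
\[
\|\cov(z_1)\|_F^2\le\E\ip{z_1}{z_2}^2=\psi(\tr C)^4 .
\]
Moreover $\tr C^2=\E\ip{x_1}{x_2}^2\le\sqrt\psi\,(\tr C)^2$, and so
\[
\tr\cov(z_1)=\E\|x_1\|^4-\tr C^2\ge(1-\sqrt\psi)(\tr C)^2 .
\]
With known mean, $\Sigma=\cov(z_1)/n$. With unknown mean,
\[
\hth=\frac1n\sum_ix_ix_i^\top-\frac1{n(n-1)}\sum_{i\ne j}x_ix_j^\top .
\]
The second sum is uncorrelated with the first. It adds to $\Sigma$ a positive semidefinite matrix $\preceq\frac2{n(n-1)}C\otimes C$, whose Frobenius norm is at most $\tr C^2/n$. In both cases,
\[
n\Gamma_K\le n\sqrt K\|\Sigma\|_F\le2\sqrt{K\psi}\,(\tr C)^2,\qquad n\Delta\ge(1-\sqrt\psi)(\tr C)^2 .
\]
This proves the bound for $\psi\le1/4$. For larger $\psi$ it is trivial.

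\paragraph{Case (i)}
We have $\E\ip{x_1}{x_2}^4=\sum_{i,j,k,l}(\E y_iy_jy_ky_l)^2$. Quadruples of distinct indices contribute $o(p^4)$ by assumption. By H\"older's inequality, $(\E y_i^2y_ky_l)^2\le\beta^2\gamma_i^2\gamma_k\gamma_l$. The remaining quadruples thus contribute at most $6\beta^2\tr C^2(\tr C)^2=\mathcal O(p^{3+\tau})$. Hence $\psi\to0$.

\paragraph{Case (ii)}
Conditioning on $x_1$ gives
\[
\E\ip{x_1}{x_2}^4\le\beta\,\E\Big(\sum_i\gamma_iy_i^2\Big)^2\le\beta^2(\tr C^2)^2 .
\]
Hence $\psi=\mathcal O(p^{2\tau-2})$. \qed

\end{document}
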